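\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,braket,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}

\begin{document}
\title{Sharp sensitivity bounds for quantum PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how strongly quantum PageRank can react to an analytic perturbation of the Google matrix. For the PageRank at time $m$ we find the optimal convergence radius, which depends only on the relative size of the perturbation. We also find the worst-case size of the $n$-th coefficient up to a factor $O(n^3)$, uniformly in $m$. Neither the number $N$ of nodes nor any eigenvalue gap enters. This strengthens a theorem of Honda, for whose projected version of PageRank we also obtain the optimal order of the radius. For the average over $t$ steps, we prove without spectral assumptions that the total variation in the perturbation parameter is $O(N^2\log^2t)$, and that this order is attained once $t$ exceeds a fixed power of $N$.
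\end{abstract}
\keywords{Szegedy walk, PageRank, analytic perturbation, eigenvalue crossings}
\maketitle

\section{Introduction}
Quantum walks provide a way of ranking the nodes of a network. Szegedy~\cite{Szegedy} attached a unitary walk to every Markov chain, and Paparo and Martin-Delgado~\cite{PM} applied his construction to the Google matrix. The resulting quantum PageRank oscillates in time, and the nodes are ranked by its time average.

The Google matrix contains a freely chosen damping factor and uncertain weights, so the stability of the ranking is a basic question. The numerical studies \cite{PMCM,OM} report good stability in the damping factor. Rigorous perturbation bounds for Szegedy walks have been obtained for spectral gaps and hitting times~\cite{Chiang,CG}, and recently for search on a complete graph with one link removed~\cite{GM}. It is also well known that an error in a unitary step accumulates at most linearly in the number of steps; see \cite{GSLW} for robustness estimates of this kind.

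The closest work to ours is that of Honda~\cite{Honda}. He expanded the perturbed PageRank at time $m$ in a power series by following every eigenvalue and eigenvector of the walk. His convergence radius and coefficient bounds depend on $m$, on the number $N$ of nodes, and on the isolation distances of the eigenvalues. They degenerate as $m$ grows or as two eigenvalues approach each other. He also pointed out that the splitting of eigenvalues can change the long-time average abruptly.

We remove these dependences and show that the resulting bounds are essentially optimal. At a fixed time, we use an exact formula for the norm of the walk operator at complex values of the parameter. For the average over $t$ steps, the derivative at a single parameter value can be of order $t$. We show that its integral is nevertheless at most of order $N^2\log^2t$, by reducing the motion of the eigenvectors and eigenvalues to counting zeros of holomorphic determinants. A family with order $N^2$ visible eigenvalue crossings gives a matching lower bound. We know of no earlier gap-free sensitivity bound for this average that is sublinear in $t$.

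Section 2 fixes the notation and lists the classical tools. Section 3 recalls the two PageRanks and sets up the perturbation. The results are stated in Section 4. Those for a fixed time are proved in Section 5, and those for the average in Section 6. Section 7 concludes.

\section{Terms and notations}
Throughout, $N\ge2$, $V=\{1,\dots,N\}$, and $\mathcal H={\bf C}^N\otimes{\bf C}^N$ has the basis $\ket{j,k}$. The vector of ones is $\bm e$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm tr}$ for the trace norm, and $\|\bm M\|_\infty=\max_j\sum_k|m_{jk}|$. The range of $\bm M$ is $R(\bm M)$. The symbol $\tp$ means transposition without conjugation, and $^*$ means the adjoint or the complex conjugate. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

The Chebyshev polynomials are $\cT_k(\cos\theta)=\cos k\theta$ and $\cU_{k-1}(\cos\theta)=\sin k\theta/\sin\theta$, for $k\in{\bf Z}$. We use four classical facts.
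\begin{enumerate}
\item[(F1)] If a holomorphic family of matrices is normal on a real interval, then its eigenvalues and eigenprojections are holomorphic at each point of the interval. If it is real symmetric there, then it has a real-analytic orthonormal basis of real eigenvectors there \cite[Theorem II.1.10 and Section II.6]{Kato}.
\item[(F2)] (Jensen.) If $f$ is holomorphic and $|f|\le B$ in the unit disc, and $f(0)\ne0$, then $f$ has at most $\log_2(B/|f(0)|)$ zeros in $|\chi|\le1/2$, counted with multiplicity.
\item[(F3)] (Crofton.) The length of a real-analytic curve $y(\chi)$ on the unit sphere of ${\bf R}^D$ is $\pi$ times the expected number of zeros of $\xi\tp y(\chi)$, where $\xi$ is uniformly distributed on the sphere; see \cite[Section 4]{DMS}.
\item[(F4)] (Banach.) If $\theta$ is a real $C^1$ function on an interval and $f\ge0$ is continuous, then $\int f(\theta(\chi))|\theta'(\chi)|\dd\chi=\int f(s)\,\#\theta^{-1}(s)\dd s$.
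\end{enumerate}

\section{Background}
\subsection{Google matrix and PageRank}
Let $\bm W$ be the row-stochastic link matrix of a directed graph, with the row $\bm e\tp/N$ at each node that has no outgoing link (a dangling node). For a damping factor $\alpha\in(0,1)$ and a probability vector $\bm v$, the Google matrix is
\[
\bm G=[g_{jk}]=\alpha\bm W+(1-\alpha)\bm e\bm v\tp .
\]
Its stationary distribution is the classical PageRank, whose sensitivity is treated in~\cite{LM}. We allow weighted links, so that every positive stochastic matrix is a Google matrix. Our upper bounds hold for arbitrary stochastic matrices.

\subsection{Quantum PageRank}
Let $\bm S_w\ket{j,k}=\ket{k,j}$, and put
\begin{equation}\label{eq:walk}
\bm A\ket j=\sum_k\sqrt{g_{jk}}\ket{j,k},\quad
\bm B=\bm A\bm A\tp,\quad
\bm U=\bm S_w(2\bm B-\bm I),\quad
\bm T=\bm A\tp\bm S_w\bm A .
\end{equation}
The entries of $\bm T$ are $\sqrt{g_{jk}g_{kj}}$. Let $\bm Q_i=\bm I\otimes\ket i\bra i$. The quantum PageRank of node $i$ at time $m$, for the initial state $\varphi$, is $\|\bm Q_i\bm U^{2m}\varphi\|^2$ \cite{PM,PMCM}. The \emph{standard state} used in those papers is $\varphi=\bm Au$, with $u=\bm e/\sqrt N$.

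The following description of the walk is essentially Szegedy's~\cite{Szegedy}. We need it with a general involution in place of $\bm S_w$.

\begin{lemma}\label{lem:sz}
Let $\bm A$ be a real $D\times N$ matrix with $\bm A\tp\bm A=\bm I$, and let $\bm S$ be real, symmetric and orthogonal. Put $\bm U=\bm S(2\bm A\bm A\tp-\bm I)$, $\bm T=\bm A\tp\bm S\bm A$, $\bm Y=\bm S\bm A-\bm A\bm T$ and $H_d=R(\bm A)+R(\bm S\bm A)$. Then $\bm U^2=\bm I$ on $H_d^\perp$, and
\begin{equation}\label{eq:cheb}
\bm U^k\bm A=\bm S\bm A\,\cU_{k-1}(\bm T)-\bm A\,\cU_{k-2}(\bm T)\qquad(k\ge0).
\end{equation}
Suppose also that $\|\bm T\|<1$, and let $x_p$ be a real orthonormal eigenbasis of $\bm T$, with eigenvalues $\cos\theta_p$, $0<\theta_p<\pi$. Then the vectors
\[
y_p=\bm Ax_p,\qquad w_p=\bm Yx_p/\sin\theta_p\qquad(p=1,\dots,N)
\]
form an orthonormal basis of $H_d$, and $v_{\pm p}=(y_p\mp\ii w_p)/\sqrt2$ satisfies $\bm Uv_{\pm p}=\ee^{\pm\ii\theta_p}v_{\pm p}$.
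\end{lemma}
\begin{proof}
The space $H_d^\perp$ is invariant under $\bm S$, and $\bm U=-\bm S$ on it. The identities $\bm U\bm A=\bm S\bm A$ and $\bm U\bm S\bm A=2\bm S\bm A\bm T-\bm A$ give \eqref{eq:cheb} by induction. They also give $\bm U\bm A=\bm A\bm T+\bm Y$ and $\bm U\bm Y=\bm Y\bm T-\bm A(\bm I-\bm T^2)$. Since $\bm A\tp\bm Y=\bm O$ and $\bm Y\tp\bm Y=\bm I-\bm T^2$, the vectors $y_p,w_p$ are orthonormal, and $\bm U$ rotates the plane of $y_p,w_p$ by $\theta_p$.
\end{proof}

For the walk \eqref{eq:walk} and real vectors $x,y$, the $(j,i)$ component of $\bm S_w\bm Ax-\bm Ay$ is $\sqrt{g_{ij}}\,x_i-\sqrt{g_{ji}}\,y_j$. Hence
\begin{equation}\label{eq:prob}
\|\bm Q_i(\bm S_w\bm Ax-\bm Ay)\|^2=x_i^2-2x_i(\bm Ty)_i+\sum_jg_{ji}y_j^2 .
\end{equation}

\subsection{Formulation and settings}
\begin{definition}
A family $\bm G(\chi)$ with $\bm G(0)=\bm G$ is \emph{$\rho$-admissible} if it is holomorphic in $|\chi|<\rho$, is real for real $\chi$, has row sums $1$, and satisfies
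\begin{equation}\label{eq:adm}
|g_{jk}(\chi)-g_{jk}|\le g_{jk}\qquad(j,k\in V,\ |\chi|<\rho).
\end{equation}
\end{definition}

In \cite{Honda} one has $g_*=\min g_{jk}>0$ and $\bm G(\chi)=\bm G+\sum_{l\ge1}\chi^l\bm G^{(l)}$ with $\|\bm G^{(l)}\|\le A_0B_0^{l-1}$. Then $|g_{jk}(\chi)-g_{jk}|\le A_0|\chi|/(1-B_0|\chi|)$, so the family is admissible with
\begin{equation}\label{eq:rhoH}
\rho=\frac{g_*}{A_0+g_*B_0}.
\end{equation}
Condition \eqref{eq:adm} often holds on a much larger disc. Replacing $\alpha$ by $\alpha+\chi$ changes $g_{jk}$ by $\chi(w_{jk}-v_k)$. Thus, on every network, the perturbation of the damping factor is admissible with
\begin{equation}\label{eq:rhoD}
\rho=\min\{\alpha,1-\alpha\}.
\end{equation}

We define $\bm A(\chi)$, $\bm B(\chi)$, $\bm U(\chi)$ and $\bm T(\chi)$ by \eqref{eq:walk}. The initial state is any holomorphic vector $\varphi(\chi)$ with
\begin{equation}\label{eq:K}
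\|\varphi(\chi)\|\le K\qquad(|\chi|<\rho).
\end{equation}
A fixed unit vector has $K=1$. For the standard state $\bm A(\chi)u$ we may take $K^2=\sqrt2$, by Lemma~\ref{lem:G} below. For real $\chi$ we set
\begin{equation}\label{eq:IJ}
I_q^{(\chi)}(i,m)=\|\bm Q_i\bm U(\chi)^{2m}\varphi(\chi)\|^2,\qquad
J_q^{(\chi)}(i,m)=\Bigl|\sum_j\bra{j,i}\bm U(\chi)^{2m}\varphi(\chi)\Bigr|^2 .
\end{equation}

The first quantity is the PageRank of \cite{PM}. The definition in \cite{Honda} differs from it in two ways: the amplitudes are summed before squaring, and a fixed unit vector $\psi(0)$ is first projected onto the eigenvectors with eigenvalues $\ee^{\pm\ii\theta_p(\chi)}$. The proof of \cite[Theorem 4.1]{Honda} works under the condition
\[
\gamma\equiv\sqrt{1-\|\bm T\|^2}>0
\]
(see Subsections 5.5 and 5.8 there). By Lemma~\ref{lem:sz}, the quantity of \cite{Honda} is then $J_q^{(\chi)}$ with $\varphi(\chi)=\bm E(\chi)\psi(0)$, where $\bm E(\chi)$ is the orthogonal projection onto the perturbed space $H_d(\chi)$. We call it the \emph{projected PageRank}.

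\section{Main results}
For integers $m,n\ge0$, put
\[
\Lambda(m,n)=\inf_{0<r\le1}\ r^{-n}\bigl(r+\sqrt{1+r^2}\bigr)^{4m}.
\]

\begin{theorem}\label{thm:main}
Let $\bm G(\chi)$ be $\rho$-admissible, and assume \eqref{eq:K}. For every $m$ and $i$, the quantum PageRank extends holomorphically to the whole disc $|\chi|<\rho$:
\begin{equation}\label{eq:series}
I_q^{(\chi)}(i,m)=\sum_{n=0}^\infty\chi^nI_q^{(n)}(i,m).
\end{equation}
Its coefficients satisfy
\begin{equation}\label{eq:coef}
\sum_{i\in V}|I_q^{(n)}(i,m)|\le K^2\Lambda(m,n)\,\rho^{-n}.
\end{equation}
The same holds for $J_q^{(\chi)}$, with $NK^2$ in place of $K^2$.
\end{theorem}

\begin{remark}
No dangling node and no spectral condition are required. Let $m,n\ge1$. Since $r+\sqrt{1+r^2}\le\ee^r$, the choices $r=1$, $r=1/(4m)$ and, when $n\le4m$, $r=n/(4m)$ give
\[
\Lambda(m,n)\le(1+\sqrt2)^{4m},\qquad\Lambda(m,n)\le\ee\,(4m)^n,\qquad\Lambda(m,n)\le(4\ee m/n)^n .
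\]
For $|\chi|\le\rho/(8m)$, truncating \eqref{eq:series} after the $n$-th term therefore leaves a total error, over all nodes, of at most $2\ee K^2(4m|\chi|/\rho)^{n+1}$. By \eqref{eq:rhoD}, the expansion in the damping factor at $\alpha=0.85$ converges for $|\chi|<0.15$ on every network and at every time.
\end{remark}

In the setting of \cite[Theorem 4.1]{Honda} we obtain the following.

\begin{corollary}\label{cor:H}
Let $\bm G(\chi)$ be $\rho$-admissible, for instance with $\rho$ as in \eqref{eq:rhoH}, and let $\gamma>0$. For every $m$, the projected PageRank is holomorphic in $|\chi|<\gamma\rho/20$, and
\[
\sum_{i\in V}|J_q^{(n)}(i,m)|\le4N\inf_{0<r\le\gamma/20}(\rho r)^{-n}\ee^{4mr}.
\]
\end{corollary}

This radius involves neither $m$ nor the isolation distances. The next theorem shows that these estimates leave little room for improvement.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[\rm(i)]
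\item For $\alpha\in[1/2,1)$ there is a two-node network on which, for the standard state and the perturbation of the damping factor, the series \eqref{eq:series} has radius exactly $\rho=1-\alpha$ for every $m\ge2$.
\item For all $m,n\ge1$ and $\rho>0$ there are a $\rho$-admissible family on two nodes and an initial state with $K^2\le2$, of norm one for real $\chi$, such that
\[
\sum_{i\in V}|I_q^{(n)}(i,m)|\ge c\,n^{-3}\Lambda(m,n)\,\rho^{-n}.
\]
\item For every $m$ there are $\rho$-admissible families on four nodes, with $\rho$ fixed and $\gamma>0$ arbitrarily small, and unit vectors $\psi(0)\in H_d$, for which the projected PageRank of some node has convergence radius at most $C\gamma\rho$.
\end{enumerate}
\end{theorem}

We turn to the quantity by which the nodes are ranked.

\begin{definition}
For real $\chi$, the averaged quantum PageRank and its limit are
\[
\bar I_q^{(\chi)}(t,i)=\frac1t\sum_{m=0}^{t-1}I_q^{(\chi)}(i,m),\qquad
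I_\infty^{(\chi)}(i)=\lim_{t\to\infty}\bar I_q^{(\chi)}(t,i).
\]
\end{definition}

The limit exists for every unitary walk~\cite{AAKV}. By Theorem~\ref{thm:main}, each finite average is holomorphic in $|\chi|<\rho$. Its derivative can be of order $t$ at individual points (Remark~\ref{rem:point}). In the mean, the dependence on $t$ is only logarithmic.

\begin{theorem}\label{thm:avg}
Let $\bm G(\chi)$ be $\rho$-admissible, and assume \eqref{eq:K}.
\begin{enumerate}[\rm(i)]
\item For every $t\ge2$,
\begin{equation}\label{eq:avg}
\int_{-\rho/2}^{\rho/2}\sum_{i\in V}\bigl|\partial_\chi\bar I_q^{(\chi)}(t,i)\bigr|\dd\chi\le CK^2\min\{t,\ N^2\log^2t\}.
\end{equation}
\item Outside a locally finite subset of $(-\rho,\rho)$, the limit $I_\infty^{(\chi)}(i)$ agrees with a function $I_{\rm reg}^{(\chi)}(i)$ that is real-analytic on all of $(-\rho,\rho)$. If the $N$ eigenvalues of the unperturbed matrix $\bm T$ are at distance at least $d>0$ from each other and from $\pm1$, then
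\[
\int_{-\rho/2}^{\rho/2}\sum_{i\in V}\bigl|\partial_\chi I_{\rm reg}^{(\chi)}(i)\bigr|\dd\chi\le CK^2N^2\log(2/d).
\]
\end{enumerate}
\end{theorem}

Part (i) allows arbitrary degeneracies and crossings of the eigenvalues. In part (ii) the isolation distance is needed at $\chi=0$ only, and it enters logarithmically. Both exponents in $N^2\log^2t$ are optimal.

\begin{theorem}\label{thm:low}
There are absolute constants $N_0$ and $C_0$ with the following property. For all $N\ge N_0$, $t\ge N^{C_0}$ and $\rho>0$, there is a $\rho$-admissible family of positive Google matrices on $N$ nodes such that, for the standard state,
\[
\int_{-\rho/2}^{\rho/2}\bigl|\partial_\chi\bar I_q^{(\chi)}(t,1)\bigr|\dd\chi\ge cN^2\log^2t .
\]
\end{theorem}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:sharp}}
In the first three subsections we write $r=|\chi|/\rho<1$.

\subsection{Perturbation on $\bm G$}
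\begin{lemma}\label{lem:G}
The matrix $\bm A(\chi)$ is holomorphic in $|\chi|<\rho$. It satisfies $\bm A(\chi)\tp\bm A(\chi)=\bm I$ and
\[
\|\bm A(\chi)\|^2=\|\bm G(\chi)\|_\infty\le\sqrt{1+r^2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:adm} and the Schwarz lemma, $g_{jk}(\chi)=g_{jk}(1+b_{jk}(\chi))$ with $b_{jk}$ holomorphic and $|b_{jk}|\le r$. We take $b_{jk}=0$ if $g_{jk}=0$. The principal branch of $\sqrt{1+b_{jk}}$ extends $\bm A(\chi)$ to the disc. The columns of $\bm A(\chi)$ have disjoint supports, which gives the two identities. The row sums are constant, so $\sum_kg_{jk}b_{jk}=0$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_kg_{jk}|1+b_{jk}|\Bigr)^2\le\sum_kg_{jk}|1+b_{jk}|^2=1+\sum_kg_{jk}|b_{jk}|^2\le1+r^2.\qedhere
\]
\end{proof}

\subsection{Perturbation on $\bm U$}
\begin{lemma}\label{lem:U}
With $s=\|\bm G(\chi)\|_\infty$, we have
\[
\|\bm U(\chi)\|=s+\sqrt{s^2-1}\le r+\sqrt{1+r^2}.
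\]
\end{lemma}
\begin{proof}
The matrix $2\bm B(\chi)-\bm I$ is the direct sum over $j$ of the blocks $2aa\tp-\bm I$, where $a=(\sqrt{g_{jk}(\chi)})_k$. Since $a\tp a=1$, we can write $a=f_1\cosh b+\ii f_2\sinh b$ with $b\ge0$ and real orthonormal vectors $f_1,f_2$. Then $\cosh2b=\|a\|^2=\sum_k|g_{jk}(\chi)|$. The block equals $-\bm I$ on $\{f_1,f_2\}^\perp$. On the plane of $f_1,f_2$ it equals
\[
\begin{pmatrix}\cosh2b&-\ii\sinh2b\\ \ii\sinh2b&\cosh2b\end{pmatrix}
\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
The first factor is Hermitian with eigenvalues $\ee^{\pm2b}$, so the block has norm $\ee^{2b}$. We take the maximum over $j$ and apply Lemma~\ref{lem:G}.
\end{proof}

\subsection{Error bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varphi_m(\chi)=\bm U(\chi)^{2m}\varphi(\chi)$. The function $\varphi_m(\chi^*)^*\bm Q_i\varphi_m(\chi)$ is holomorphic and equals $I_q^{(\chi)}(i,m)$ on the real axis. The $\bm Q_i$ are mutually orthogonal projections. Hence the Cauchy--Schwarz inequality and Lemma~\ref{lem:U} give
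\begin{equation}\label{eq:point}
\sum_i|I_q^{(\chi)}(i,m)|\le\|\varphi(\chi^*)\|\,\|\varphi(\chi)\|\,\bigl(r+\sqrt{1+r^2}\bigr)^{4m}.
\end{equation}
Cauchy's formula on the circle $|\chi|=r\rho$ now yields \eqref{eq:coef}. For $J_q$ we replace $\bm Q_i$ by $\bm e\bm e\tp\otimes\ket i\bra i$. These matrices are $N$ times mutually orthogonal projections.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:H}]
Let $\bm\Delta(\chi)=\bm B(\chi)-\bm S_w\bm B(\chi)\bm S_w$. The symmetric matrix $\bm\Delta(0)$ vanishes on $H_d^\perp$. On the plane of $y_p,w_p$ it is the difference of the projections onto two lines at angle $\theta_p$. Its eigenvalues there are $\pm\sin\theta_p$, of modulus at least $\gamma$. Its resolvent thus has norm at most $2/\gamma$ on the circle $|\zeta|=\gamma/2$.

Since $\|\bm B(\chi)\|\le\sqrt2$, the Schwarz lemma gives
\[
\|\bm\Delta(\chi)-\bm\Delta(0)\|\le2(1+\sqrt2)r<\gamma/4\qquad(r<\gamma/20).
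\]
By the Neumann series, the resolvent of $\bm\Delta(\chi)$ exists on the same circle and differs from that of $\bm\Delta(0)$ by at most $2/\gamma$. Therefore
\[
\bm I-\frac1{2\pi\ii}\int_{|\zeta|=\gamma/2}(\zeta\bm I-\bm\Delta(\chi))^{-1}\dd\zeta
\]
is a holomorphic projection of rank $2N$ and norm at most $2$. For real $\chi$ it is orthogonal, and its range lies in $R(\bm\Delta(\chi))\subset H_d(\chi)$. As $\dim H_d(\chi)\le2N$, it equals $\bm E(\chi)$. It remains to apply the version of \eqref{eq:point} for $J_q$ to $\varphi(\chi)=\bm E(\chi)\psi(0)$ with $r<\gamma/20$, and to use Cauchy's formula.
\end{proof}

\subsection{Optimality of the convergence radius}
For two nodes, write $g_{12}=p$, $g_{21}=q$ and $\lambda=1-p-q$. The matrix $\bm T$ has the eigenvalues $1$ and $\lambda$, with unit eigenvectors
\[
x^{(0)}=\frac{(\sqrt q,\sqrt p)\tp}{\sqrt{p+q}},\qquad x^{(1)}=\frac{(\sqrt p,-\sqrt q)\tp}{\sqrt{p+q}} .
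\]
The state $\bm Ax^{(0)}=\bm S_w\bm Ax^{(0)}$ is fixed by $\bm U$. We combine \eqref{eq:cheb} and \eqref{eq:prob} with the identities $\cU_k-\lambda\cU_{k-1}=\cT_k$ and $\cU_k^2-2\lambda\cU_k\cU_{k-1}+\cU_{k-1}^2=1$. For the state $\bm A(a_0x^{(0)}+a_1x^{(1)})$ with real $a_0,a_1$, this gives
\begin{equation}\label{eq:two}
I_q(1,m)=\frac{a_0^2q+a_1^2p+2a_0a_1\sqrt{pq}\,\cT_{2m-1}(\lambda)}{p+q}+a_1^2(q-p)\,\cU_{2m-2}(\lambda)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let node $1$ link only to itself, let node $2$ be dangling, and let $\bm v=\bm e/2$. Then $p=(1-\alpha)/2$, $q=1/2$ and $\lambda=q-p=\alpha/2$. For the standard state,
\[
a_0^2=\frac12+\frac{\sqrt{pq}}{p+q},\qquad a_1^2=\frac12-\frac{\sqrt{pq}}{p+q},\qquad2a_0a_1=\frac{p-q}{p+q}.
\]
Hence \eqref{eq:two} has the form $R_0+R_1\sqrt{pq}$, where $R_0,R_1$ are rational in $\alpha$ and
\[
R_1=\frac{\lambda}{(1-\lambda)^2}\Bigl[1-\cT_{2m-1}(\lambda)-(1-\lambda)\,\cU_{2m-2}(\lambda)^2\Bigr].
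\]
For $m\ge2$ the bracket has degree $4m-3$, so $R_1\not\equiv0$. Since $\sqrt{pq}=\sqrt{1-\alpha}/2$, there is a branch point at damping factor $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iii)]
Identify $\mathcal H$ with the $4\times4$ matrices. Fix a positive unit vector $\sigma\in{\bf R}^4$ not parallel to $\bm e$. Choose an orthonormal basis $f_1,f_2,f_3$ of $\sigma^\perp$ with $\bm e\tp f_1\ne0$ and $\bm e\tp f_2=0$. Put $X_l=(f_1f_l\tp-f_lf_1\tp)/\sqrt2$ for $l=2,3$. Let $\beta_l$ be the $i$-th column sum of $X_l$, where $i$ is chosen so that $\beta_2\ne0$. For small $\delta>0$ define
\[
g_{jk}(\chi)=\sigma_k^2\Bigl(1+\frac{Z_{jk}}{\sigma_j\sigma_k}\Bigr),\qquad Z=\delta X_2+\chi X_3 .
\]
This family is admissible with $\rho$ independent of $\delta$, and $(\bm I-\bm S_w)\bm A(\chi)\sigma=Z+O(\|Z\|^2)$.

Put $\chi=\delta s$. Let $\bm\Phi(s)$ be the matrix with the eight columns
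\[
\bm A\ket j\ \ (1\le j\le4),\qquad\bm S_w\bm Af_l\ \ (1\le l\le3),\qquad\delta^{-1}(\bm I-\bm S_w)\bm A\sigma,
\]
which span $H_d(\chi)$. As $\delta\to0$ they tend, locally uniformly in $s\in{\bf C}$, to $\ket j\sigma\tp$, $\sigma f_l\tp$ and $X_2+sX_3$. Thus $\bm\Phi\tp\bm\Phi\to{\rm diag}(1,\dots,1,1+s^2)$.

At $s=0$, the images of $f_1,f_2,f_3,\sigma/\delta$ under $(\bm I-\bm S_w)\bm A$ have linearly independent limits. Hence $2x\tp(\bm I-\bm T)x=\|(\bm I-\bm S_w)\bm Ax\|^2\ge c\delta^2\|x\|^2$ for real $x$. The entries of $\bm T$ are positive, so $\|\bm T\|$ is its largest eigenvalue, and $\gamma\ge c\delta$. Also $\gamma\to0$, because $\bm T\to\sigma\sigma\tp$.

Let $\psi(0)$ be the normalized last column of $\bm\Phi(0)$. The meromorphic continuation of $\bm E$ is $\bm\Phi(\bm\Phi\tp\bm\Phi)^{-1}\bm\Phi\tp$. The limit of $\bm U^2$ fixes $X_2$ and $X_3$, by Lemma~\ref{lem:sz}. So the continuation of the projected PageRank of node $i$ tends to
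\[
(\beta_2+s\beta_3)^2/(1+s^2)^2
\]
uniformly on $|s|=2$. This function has poles at $\pm\ii$, so it is not a uniform limit on that circle of functions holomorphic in $|s|\le2$. The radius is therefore at most $2\delta\le C\gamma\rho$ for all small $\delta$.
\end{proof}

\subsection{Optimality of the coefficients}
We prove Theorem~\ref{thm:sharp}(ii). By scaling we may take $\rho=1$. Put $L=4m-2$, $\varepsilon=1/(10n)$ and $\beta=1-5\varepsilon$, so that $\beta^n\ge1/2$. Given an integer $j\ge0$ and $\lambda_0\in[0,\varepsilon]$, define
\[
\lambda=\lambda_0+\beta\chi,\quad\tau=\varepsilon(1+\lambda)\chi^j,\quad p=\tfrac12(1-\lambda)(1+\tau),\quad q=\tfrac12(1-\lambda)(1-\tau).
\]
Each entry of $\bm G(\chi)$ has the form $(1\pm f)/2$, where $f$ is one of the functions $\lambda\pm\varepsilon(1-\lambda^2)\chi^j$. In the unit disc we have $|\lambda|<1$, $|f(0)|\le2\varepsilon$ and $|f-f(0)|\le\beta+3\varepsilon=1-2\varepsilon$. So the family is $1$-admissible.

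We take the state $\bm Ax^{(1)}$, where $x^{(1)}=(\sqrt{1+\tau},-\sqrt{1-\tau})\tp/\sqrt2$. Since $|\tau|\le1/5$, it has $K^2\le2$. Using $2(1-\lambda^2)\cU_{2m-2}^2=1-\cT_L$ in \eqref{eq:two}, we find
\begin{equation}\label{eq:example}
I_q^{(\chi)}(1,m)=1-I_q^{(\chi)}(2,m)=\frac12+\frac\varepsilon2\,\chi^j\bigl(\lambda+\cT_L(\lambda)\bigr).
\end{equation}

We first compare $\Lambda$ with the coefficients of $\cT_L$. For even $l$ let $c_l=|\cT_L^{(l)}(0)|/l!$. Then
\[
\frac{c_{l+2}}{c_l}=\frac{L^2-l^2}{(l+1)(l+2)}\quad(l\le L),\qquad
\sum_lc_lr^l=|\cT_L(\ii r)|\ge\frac12\bigl(r+\sqrt{1+r^2}\bigr)^L .
\]
Let $\nu$ be the largest even integer not exceeding $n$, and let $M=\max_{l\le\nu}c_l$. Choose the largest $r\in(0,1]$ with $r^2(L^2-\nu^2)\le(\nu+1)(\nu+2)$. Then $r\ge\min\{1,n/L\}$.

The ratios $c_{l+2}/c_l$ decrease with $l$. If $r=1$, the largest term $c_lr^l$ occurs at some $l\le\nu$. If $r<1$, it occurs at $l=\nu$, and $M=c_\nu$. In both cases it equals $Mr^\nu$. From $l=2\nu+2$ on, the terms decay with ratio at most $1/4$. Hence $\sum_lc_lr^l\le(\nu+3)Mr^\nu\le4nMr^\nu$. As $(1+\sqrt2)^2<6$, we obtain
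\begin{equation}\label{eq:LamM}
\Lambda(m,n)\le48\,nM\max\{1,L/n\}^{n-\nu}.
\end{equation}

Suppose that $n$ is even or that $L\le100n^2$. Then $\Lambda(m,n)\le Cn^2M$. Take $\lambda_0=0$ and $j=n-l$, where $l\le\nu$ is even and $c_l=M$. By \eqref{eq:example},
\[
\sum_i|I_q^{(n)}(i,m)|=\varepsilon\beta^lM\ge M/(20n),
\]
which is the assertion.

Suppose now that $n$ is odd and $L>100n^2$. Then $M=c_{n-1}$ and $\Lambda(m,n)\le48ML$. The polynomial $\cT_L$ has the $n$ zeros $\sin((2k-1)\pi/(2L))$, $1\le k\le n$, in $(0,\pi n/L)$. By Rolle's theorem, $\cT_L^{(n-1)}$ vanishes in this interval. The mean value theorem then gives $\lambda_0\in(0,\pi n/L)\subset(0,\varepsilon)$ with
\[
\frac{|\cT_L^{(n)}(\lambda_0)|}{n!}\ge\frac{ML}{\pi n^2}>2 .
\]
Take this $\lambda_0$ and $j=0$. The summand $\lambda$ in \eqref{eq:example} matters only if $n=1$, and then it removes at most half of the coefficient. Therefore
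\[
\sum_i|I_q^{(n)}(i,m)|\ge\frac{\varepsilon\beta^nML}{2\pi n^2}\ge cn^{-3}\Lambda(m,n).
\]
This completes the proof of Theorem~\ref{thm:sharp}.\qed

\begin{remark}\label{rem:point}
Take $n=1$, $j=0$ and $\lambda_0=0$ in \eqref{eq:example}, which also holds for $m=0$. We have $\cT_{4m-2}(\sin\vartheta)=-\cos(4m-2)\vartheta$. Its average over $0\le m<t$ is $-1$ at $\vartheta=0$ and $0$ at $\vartheta=\pi/(2t)$. So for $t\ge7$, $\bar I_q^{(\chi)}(t,1)$ changes by at least $1/20$ on an interval of length at most $\pi/t$. The integral in \eqref{eq:avg} therefore cannot be replaced by a supremum.
\end{remark}

\section{Proofs of Theorems \ref{thm:avg} and \ref{thm:low}}
We scale so that $\rho=1$, and write $\mathcal J=[-1/2,1/2]$. For $\chi\in\mathcal J$ let
\[
\bm D_t(\chi)=\frac1t\sum_{m=0}^{t-1}\varphi_m\varphi_m^*,\qquad\varphi_m=\bm U(\chi)^{2m}\varphi(\chi).
\]
Since $\bar I_q^{(\chi)}(t,i)={\rm tr}(\bm Q_i\bm D_t)$, the integrand in \eqref{eq:avg} is at most $\|\bm D_t'\|_{\rm tr}$, and we shall bound the latter. Cauchy's estimate gives $\|\bm U'\|\le C$ and $\|\varphi'\|\le2K$ on $\mathcal J$. Since $\bm U$ is unitary there,
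\begin{equation}\label{eq:trivial}
\|\varphi_m'\|\le CKt\quad(m<t),\qquad\|\bm D_t'\|_{\rm tr}\le CK^2t .
\end{equation}

We shall also use the kernel $k_t(s)=t^{-1}\sum_{m<t}\ee^{2\ii ms}$. From this sum and from its closed form $(\ee^{2\ii ts}-1)/(t(\ee^{2\ii s}-1))$ we get
\begin{equation}\label{eq:kernel}
|k_t(s)|\le\min\Bigl\{1,\frac1{t|\sin s|}\Bigr\},\qquad|k_t'(s)|\le\min\Bigl\{t,\frac2{|\sin s|}\Bigr\}.
\end{equation}

In the next two subsections the walk acts on $\mathcal H$ or on $\mathcal H\oplus\mathcal H$, with $\bm A(\chi)$ and $\varphi(\chi)$ taking values in the first summand. The swap is replaced by an arbitrary constant real symmetric orthogonal matrix $\bm S$, and we use the notation of Lemma~\ref{lem:sz}. By Lemma~\ref{lem:G},
\begin{equation}\label{eq:bounded}
\|\bm T(\chi)\|\le\sqrt2,\qquad\|\bm A(\chi)\|\le3,\qquad\|\bm Y(\chi)\|\le3\qquad(|\chi|<1).
\end{equation}
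By (F1), we choose the eigenvalues $\lambda_p=\cos\theta_p$ and the eigenvectors $x_p$ of $\bm T(\chi)$ to be real-analytic on $(-1,1)$.

\subsection{Perturbation on the eigenvectors of $\bm U$}
Let $\bm V(\chi)$ be the matrix with the $2N$ columns $v_{\pm p}$. We estimate its variation by combining Crofton's formula with a count of zeros. This is a classical device of integral geometry, used for instance in \cite{DMS} for the central path of a linear program.

\begin{lemma}\label{lem:vec}
Suppose that the eigenvalues of $\bm T(0)$ are at distance at least $d>0$ from each other and from $\pm1$. Then $\bm V(\chi)$ is defined outside a finite subset of $\mathcal J$, and
\[
\int_{\mathcal J}\|\bm V'(\chi)\|\dd\chi\le CN^2\log(2/d).
\]
\end{lemma}
\begin{proof}
The analytic functions $1-\lambda_p^2$ do not vanish at $0$, so they have finitely many zeros in $\mathcal J$. Elsewhere, comparison with the Frobenius norm gives $\|\bm V'\|\le\sum_p(\|y_p'\|+\|w_p'\|)$. It is thus enough to bound the total length of the spherical curves $y_p$ and $w_p$.

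Let $\bm X$ be $\bm A$ or $\bm Y$, and let $\xi$ be a real unit vector. Put $b(\chi)=\bm X(\chi)\tp\xi$ and
\[
f_\xi(\chi)=\det\bigl[\,b,\ \bm Tb,\ \dots,\ \bm T^{N-1}b\,\bigr].
\]
This function is holomorphic in the unit disc. By \eqref{eq:bounded} and Hadamard's inequality, $|f_\xi|\le C^{N^2}$. For real $\chi$, expansion in the basis $x_p$ produces a Vandermonde determinant:
\begin{equation}\label{eq:krylov}
f_\xi=\pm\prod_p\xi\tp\bm Xx_p\ \prod_{p<q}(\lambda_q-\lambda_p).
\end{equation}
So the number $n_\xi$ of pairs $(\chi,p)$ with $\chi\in\mathcal J$ and $\xi\tp\bm Xx_p=0$ is at most the number of zeros of $f_\xi$ in $\mathcal J$, counted with multiplicity. By (F2), and \eqref{eq:krylov} at $\chi=0$,
\[
n_\xi\le CN^2\log(2/d)+\sum_p\log_2\frac1{|\xi\tp\bm X(0)x_p(0)|}.
\]
The norm of $\bm X(0)x_p(0)$ is $1$ or $\sin\theta_p(0)$, and hence at least $d$. Let $\xi$ be uniform on the sphere, whose ambient dimension is at most $2N^2$. A coordinate of $\xi$ has density at most $CN$, so each term of the last sum has mean at most $C\log(2N/d)$. Thus the mean of $n_\xi$ is at most $CN^2\log(2/d)$. Since $y_p$ and $w_p$ are the normalizations of $\bm Ax_p$ and $\bm Yx_p$, the lemma follows from (F3).
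\end{proof}

\subsection{Perturbation on the eigenvalues of $\bm U$}
Put $\theta_0=0$ and $\theta_{-p}=-\theta_p$, and let $a,b$ run over $\{-N,\dots,N\}$. We control the differences of the phases by applying Jensen's bound to a resultant. Resultants play a similar role in separating the eigenvalues of quasi-periodic operators~\cite{GS}.

\begin{lemma}\label{lem:val}
If $\|\bm T(\chi)\|<1$ on $\mathcal J$, then for $t\ge2$,
\[
\sum_{a,b}\int_{\mathcal J}\bigl|\partial_\chi k_t(\theta_a-\theta_b)\bigr|\dd\chi\le CN^2\log^2t .
\]
\end{lemma}
\begin{proof}
Let $n(s)$ be the number of triples $(\chi,a,b)$ with $\chi\in\mathcal J$ and $\theta_a(\chi)-\theta_b(\chi)\equiv s\pmod{2\pi}$. By (F4), the left-hand side equals $\int_0^{2\pi}|k_t'(s)|n(s)\dd s$. The matrix
\[
\bm L(\chi)=\begin{pmatrix}\bm O&-\bm I\\ \bm I&2\bm T(\chi)\end{pmatrix}\oplus(1)
\]
is holomorphic, with norm at most $4$ in the unit disc. On $\mathcal J$ its eigenvalues are the numbers $\ee^{\ii\theta_a}$. Hence $\det(\bm L\otimes\bm I-\ee^{\ii s}\bm I\otimes\bm L)$ is bounded by $8^{(2N+1)^2}$ in the disc, and on $\mathcal J$ it equals the product of analytic factors $\prod_{a,b}(\ee^{\ii\theta_a}-\ee^{\ii s}\ee^{\ii\theta_b})$. With $s_{ab}=\theta_a(0)-\theta_b(0)$, (F2) gives
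\[
n(s)\le\sum_{a,b}\log_2\frac8{|\ee^{\ii s}-\ee^{\ii s_{ab}}|}.
\]
We integrate one term against $|k_t'|$, using \eqref{eq:kernel}. On the arc within distance $1/t$ of $s_{ab}$ we have $|k_t'|\le t$, and the contribution is at most $C\log t$. Outside this arc the logarithm is at most $C\log t$, while $\int_0^{2\pi}|k_t'|\dd s\le C\log t$. Summing the $(2N+1)^2$ terms proves the lemma.
\end{proof}

Where $\|\bm T(\chi)\|<1$, put $\bm P_a=v_av_a^*$ for $a\ne0$, and $\bm P_0=\bm I-\bm V\bm V^*$. By Lemma~\ref{lem:sz}, $\bm D_t=\sum_{a,b}k_t(\theta_a-\theta_b)\bm P_a\varphi\varphi^*\bm P_b$. Thus
\begin{equation}\label{eq:split}
\bm D_t'=\sum_{a,b}\partial_\chi k_t(\theta_a-\theta_b)\,\bm P_a\varphi\varphi^*\bm P_b+\bm R_t,
\end{equation}
where $\bm R_t=\sum_{a,b}k_t(\theta_a-\theta_b)(\bm P_a\varphi\varphi^*\bm P_b)'$ is the derivative of $\bm D_t$ with the phases held fixed. Let $\bm\Theta$ be the diagonal matrix of the $\theta_a$, $a\ne0$. Then
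\[
\varphi_m=\bigl[\bm I+\bm V(\ee^{2\ii m\bm\Theta}-\bm I)\bm V^*\bigr]\varphi,
\]
and the bracket is unitary. With $\bm\Theta$ fixed, the derivative of this vector has norm at most $2K+4K\|\bm V'\|$ for every $m$. Hence
\begin{equation}\label{eq:frozen}
\|\bm R_t\|_{\rm tr}\le4K^2(1+2\|\bm V'\|)\qquad\text{for all }t.
\end{equation}

\subsection{Estimate of the averaged PageRank}
\begin{proof}[Proof of Theorem~\ref{thm:avg}(i)]
By \eqref{eq:trivial}, it remains to prove the bound $CK^2N^2\log^2t$ for $t\ge N$. We shall create the gaps required by Lemma~\ref{lem:vec} through a change of the swap that is too small to matter up to time $t$.

Let $\delta=t^{-4}$. Order the eigenvalues of the original matrix $\bm T(0)$ increasingly, with orthonormal real eigenvectors $x_1,\dots,x_N$. Define the constant matrices
\[
\bm Z=(1-2\delta)\bm S_w+\frac\delta N\sum_{p=1}^Np\,\bm A(0)x_px_p\tp\bm A(0)\tp,\qquad
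\bm S=\begin{pmatrix}\bm Z&\sqrt{\bm I-\bm Z^2}\\ \sqrt{\bm I-\bm Z^2}&-\bm Z\end{pmatrix}.
\]
Then $\|\bm Z\|\le1-\delta$, and $\bm S$ is real, symmetric and orthogonal. We mark the objects built from $\bm S$ by a tilde. The matrix $\widetilde{\bm T}=\bm A\tp\bm Z\bm A$ has norm at most $1-\delta$ on $\mathcal J$. The eigenvalues of $\widetilde{\bm T}(0)$ are $(1-2\delta)\lambda_p(0)+p\delta/N$. So Lemma~\ref{lem:vec} applies with $d=\delta/N\ge t^{-5}$, and Lemma~\ref{lem:val} applies as well. By \eqref{eq:split} and \eqref{eq:frozen},
\begin{equation}\label{eq:tilde}
\int_{\mathcal J}\|\widetilde{\bm D}_t'\|_{\rm tr}\dd\chi\le CK^2N^2\log^2t .
\end{equation}

The matrix $\bm S_0=\bm S_w\oplus(-\bm S_w)$ reproduces the original walk on the first summand. Since $\|\bm Z-\bm S_w\|\le3\delta$, we have
\[
\|\bm S-\bm S_0\|\le3\delta+\sqrt{6\delta}\le6t^{-2}.
\]
The reflection $2\bm A\bm A\tp-\bm I$ is common to both walks. On $\mathcal J$ it is unitary and its derivative is bounded by $C$. By telescoping, the $k$-th powers of the two walks differ by at most $6kt^{-2}$, and the derivatives of these powers differ by at most $Ck^2t^{-2}$. For $m<t$ this gives
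\[
\|\widetilde\varphi_m-\varphi_m\|\le CK/t,\qquad\|\widetilde\varphi_m'-\varphi_m'\|\le CK .
\]
Together with \eqref{eq:trivial}, we get $\|\widetilde{\bm D}_t'-\bm D_t'\|_{\rm tr}\le CK^2$ on $\mathcal J$. Now \eqref{eq:avg} follows from \eqref{eq:tilde}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}(ii)]
By (F1), $\bm U(\chi)^2=\sum_h\mu_h(\chi)\hat{\bm P}_h(\chi)$ on $(-1,1)$, with distinct analytic functions $\mu_h$ and analytic orthogonal projections $\hat{\bm P}_h$. The points where two of the $\mu_h$ meet form a locally finite set. Elsewhere the cross terms average to zero, and $I_\infty^{(\chi)}(i)$ equals the real-analytic function
\[
I_{\rm reg}^{(\chi)}(i)=\sum_h\|\bm Q_i\hat{\bm P}_h(\chi)\varphi(\chi)\|^2 .
\]

Now assume the gap condition and take $\bm S=\bm S_w$. As $t\to\infty$, $k_t$ tends pointwise to the indicator function of $\pi{\bf Z}$. By analyticity, all but countably many $\chi\in\mathcal J$ have a neighborhood in which $\|\bm T\|<1$ and the set of pairs $(a,b)$ with $\theta_a-\theta_b\in\pi{\bf Z}$ is constant. At such points, the derivative of $\lim_t\bm D_t$ is $\lim_t\bm R_t$. The estimate follows from \eqref{eq:frozen} and Lemma~\ref{lem:vec}.
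\end{proof}

\subsection{Lower bound for the averaged PageRank}
A transversal crossing of two eigenvalues contributes order $\log t$ to the variation, provided that the initial state and the observed node have large overlap with both eigenvectors. We first construct a linear family with quadratically many crossings of this kind.

\begin{lemma}\label{lem:pencil}
Let $n\ge8$. There are real symmetric matrices $\bm M_1(x)$ and $\bm M_2(x)$ of orders $n+1$ and $2n+1$, affine in $x$, with $\|\bm M_j(0)\|\le n+1$ and $\|\bm M_j'\|\le1$. Moreover, there are $(n-1)^2$ points of $(-n,0)$, at mutual distance at least $n^{-6}$, at each of which the following hold.
\begin{enumerate}[\rm(a)]
\item The two matrices have a common eigenvalue $\lambda_*$. Apart from this pair, any two of the $3n+2$ eigenvalues differ by at least $n^{-C}$.
\item The slopes of the two eigenvalue branches through $\lambda_*$ differ by at least $n^{-8}/4$.
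\item In each matrix, the unit eigenvector for $\lambda_*$ has squared first component at least $(1+8/n)^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\varepsilon=n^{-2}$, $\omega=n^{-5}$ and $\eta=\varepsilon\omega$. Both matrices vanish outside the diagonal, the first row and the first column. The matrix $\bm M_1$ has diagonal $(0,x+1,\dots,x+n)$ and first row $(0,\varepsilon,\dots,\varepsilon)$. To obtain $\bm M_2$, we append $\omega,2\omega,\dots,n\omega$ to the diagonal and $n$ entries $\eta$ to the first row. With $h(y)=\sum_{l=1}^n(y-l)^{-1}$, define
\[
F_1(x,\lambda)=\lambda-\varepsilon^2h(\lambda-x),\qquad F_2(x,\lambda)=F_1(x,\lambda)-\varepsilon^2\omega\,h(\lambda/\omega).
\]
We use the standard description of such arrowhead matrices~\cite{OS}. When the poles of $F_j(x,\cdot)$ are distinct, the eigenvalues of $\bm M_j(x)$ are its zeros and strictly interlace its poles. The squared first component of a unit eigenvector is then $1/\partial_\lambda F_j$.

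For $|a|\le1$, the equation $h(y)=a$ has exactly one solution in each interval $(l,l+1)$, $1\le l<n$. At this solution the nearest pole contributes at most $1+2(n-1)$ in modulus. Hence
\begin{equation}\label{eq:h}
{\rm dist}(y,{\bf Z})\ge\frac1{2n},\qquad1\le-h'(y)\le4n^3 .
\end{equation}
For $1\le k,l<n$, define $y_k\in(k,k+1)$ and $y_{kl}\in(l,l+1)$ by $h(y_k)=0$ and $h(y_{kl})=y_k/n$. Put
\[
\lambda_*=\omega y_k\in(0,\varepsilon^2),\qquad x_{kl}=\omega y_k-y_{kl}\in(-n,0).
\]
Then $F_1=F_2=0$ at $(x_{kl},\lambda_*)$. For fixed $l$, the number $y_{kl}$ decreases with $k$, so $x_{k+1,l}-x_{kl}\ge\omega/n$. Points with different $l$ differ by at least $1/n-\varepsilon^2$. This proves that the points are separated as stated.

Fix $x=x_{kl}$. By \eqref{eq:h}, the poles of $F_1$ are at distance at least $1/(2n)$ from $\lambda_*$. They are therefore at distance at least $1/(4n)$ from the interval $[0,\varepsilon^2]$, which contains the other poles of $F_2$. So the poles of $F_2$ are at least $\omega$ apart. At $\lambda_*$ we have
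\begin{gather*}
\partial_\lambda F_1=1+\varepsilon^2|h'(y_{kl})|,\qquad\partial_\lambda F_2=\partial_\lambda F_1+\varepsilon^2|h'(y_k)|\le1+8/n,\\
\partial_xF_1=\partial_xF_2=-\varepsilon^2|h'(y_{kl})|.
\end{gather*}
This proves (c). The slopes $-\partial_xF_j/\partial_\lambda F_j$ differ by at least $\varepsilon^4/4$, which proves (b).

All eigenvalues have modulus at most $3n$. If a zero of $F_j$ lies at distance $s\le\omega/2$ from a pole of $F_j$, then the equation $F_j=0$ gives $\eta^2/s\le3n+4n\varepsilon^2/\omega\le n^3$. So every zero of $F_j$ is at distance at least $n^{-17}$ from its poles. By interlacing, (a) holds within each matrix.

Finally, let $\lambda\ne\lambda_*$ be an eigenvalue of $\bm M_1$. A pole of $F_1$ lies between $\lambda$ and $\lambda_*$, so $\lambda$ is at distance at least $1/(4n)$ from $[0,\varepsilon^2]$. The terms of
\[
F_2(x,\lambda)=-\eta^2\sum_{k'=1}^n(\lambda-k'\omega)^{-1}
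\]
therefore have one sign, and $|F_2(x,\lambda)|\ge\eta^2/4$. Within distance $n^{-17}/2$ of $\lambda$ we have $|\partial_\lambda F_2|\le n^C$. Hence, after increasing $C$, the function $F_2$ has no zero within $n^{-C}$ of $\lambda$. This completes (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We write $O^*(s)$ for a quantity of norm at most $N^Cs$. The exponent $C_0$ is chosen last, large compared with all the exponents that arise in this way.

\emph{The Google matrices.} Let $n=\lfloor(N-3)/3\rfloor$. Define the unit vector $\sigma$ by $\sigma_N=1/\sqrt2$ and $\sigma_j=(2N-2)^{-1/2}$ for $j<N$. Write $u=a\sigma+w$ with $w\perp\sigma$. As $N\to\infty$, we have $\|w\|^2\to1/2$ and $w_1\to0$. The vectors
\[
f_1=\frac w{\sqrt2\,\|w\|}+\frac{\ket1-\ket2}2,\qquad f_2=\frac w{\sqrt2\,\|w\|}-\frac{\ket1-\ket2}2
\]
are orthonormal, are orthogonal to $\sigma$, and span a plane containing $w$. Choose a subspace $\mathcal E\subset\sigma^\perp$ of dimension $3n+2$ that contains them. Identify $\mathcal E$ isometrically with ${\bf R}^{n+1}\oplus{\bf R}^{2n+1}$, so that $f_j$ is the first basis vector of the $j$-th summand.

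Let $\bm M(x)$ equal $(\bm M_1(x)\oplus\bm M_2(x))+3n\bm I$ on $\mathcal E$ and zero on $\mathcal E^\perp$. For $x\in[-n,n]$, its eigenvalues on $\mathcal E$ lie in $[1,6n]$. Put $\kappa=t^{-1/2}$ and
\[
\bm T=\sigma\sigma\tp+\kappa\bm M(x),\qquad g_{jk}=\frac{\sigma_k}{\sigma_j}\,t_{jk},\qquad x=n\sin\Bigl(\frac{\chi\log t}4\Bigr),
\]
where $t_{jk}$ are the entries of $\bm T$. Since $\bm T\sigma=\sigma$, the rows of $\bm G$ sum to $1$. For complex $|\chi|<1$ we have $|x|\le nt^{1/4}$, and so
\[
|g_{jk}/\sigma_k^2-1|\le2N\kappa\,(6n+nt^{1/4})\le1/3 .
\]
Thus the family is $1$-admissible and positive for real $\chi$. Also $\sqrt{g_{jk}g_{kj}}=t_{jk}$, so $\bm T$ is the matrix of \eqref{eq:walk}.

As $\chi$ runs through $\mathcal J$, the variable $x$ sweeps $[-n,n]$ monotonically at least $c\log t$ times. Write $\bar I(x)$ for $\bar I_q^{(\chi)}(t,1)$ as a function of $x$. It suffices to show that its variation on $[-n,n]$ is at least $cn^2\log t$.

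\emph{The averaged PageRank of node $1$.} On $\mathcal E$ write $\bm T=\sin\bm\Theta$, where now $\bm\Theta$ has eigenvalues $\vartheta_p\in[\kappa,7n\kappa]$. Choose real orthonormal eigenvectors $\xi_p$ of $\bm\Theta$, each within one of the two summands, and put $z_p=(\xi_p\tp w)(\xi_p)_1$. The state $\bm A\sigma=\bm S_w\bm A\sigma$ is fixed by $\bm U$. By \eqref{eq:cheb}, $\bm U^{2m}\bm Au=\bm S_w\bm AX-\bm AY$, where
\[
X=a\sigma+(-1)^{m-1}\frac{\sin2m\bm\Theta}{\cos\bm\Theta}\,w,\qquad Y=(-1)^{m-1}\frac{\cos(2m-1)\bm\Theta}{\cos\bm\Theta}\,w .
\]
We have $\bm TY=O^*(\kappa)$ and $g_{j1}=\sigma_1^2+O^*(\kappa)$. Hence \eqref{eq:prob} gives, uniformly in $m$ and $x$,
\[
I_q(1,m)=\Bigl(a\sigma_1+(-1)^{m-1}\sum_pz_p\sin2m\vartheta_p\Bigr)^2+\sigma_1^2\|\cos(2m\bm\Theta)w\|^2+O^*(\kappa).
\]
We expand the squares and average over $m<t$. By \eqref{eq:kernel}, both $k_t(\vartheta_p+\pi/2)$ and $k_t(\vartheta_p+\vartheta_q)$ have modulus at most $C/(t\kappa)=C\kappa$. Therefore
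\begin{equation}\label{eq:Ibar}
\bar I(x)=\sigma_1^2\Bigl(a^2+\frac{\|w\|^2}2\Bigr)+\frac12\sum_{p,q}z_pz_q\,{\rm Re}\,k_t(\vartheta_p-\vartheta_q)+O^*(\kappa).
\end{equation}

\emph{The contribution of one crossing.} Let $x_0$ be one of the points of Lemma~\ref{lem:pencil}, and give the two crossing branches the labels $1$ and $2$. The intervals $[x_0,x_0+t^{-1/4}]$ are disjoint and lie in $[-n,n]$. On such an interval, property (a) shows that all pairs of eigenvalues of $\bm M|_{\mathcal E}$ other than $\{1,2\}$ stay at least $N^{-C}$ apart. In particular each block has gaps of this size. The derivatives of the $\xi_p$, and the second derivatives of the eigenvalues of $\bm M$, are then $O^*(1)$. By \eqref{eq:kernel}, the terms of \eqref{eq:Ibar} with $p\ne q$ and $\{p,q\}\ne\{1,2\}$ are $O^*(\kappa)$. With $s(x)=|\vartheta_1(x)-\vartheta_2(x)|$, we conclude that
\begin{equation}\label{eq:local}
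\bar I(x)={\rm const}+z_1(x_0)z_2(x_0)\,{\rm Re}\,k_t(s(x))+O^*(t^{-1/4})
\end{equation}
on this interval.

By (c), $\xi_j(x_0)=\pm f_j+O(n^{-1/2})$ for $j=1,2$. As $N\to\infty$ we have $f_j\tp w\to1/2$, $(f_1)_1\to1/2$ and $(f_2)_1\to-1/2$. So $z_1(x_0)z_2(x_0)\to-1/16$ uniformly over the crossings, and its modulus is at least $1/20$ for $N\ge N_0$.

We have $s(x_0)=0$, while (b) and Taylor's formula give $s(x_0+t^{-1/4})\ge n^{-8}t^{-3/4}/8$. By continuity, $s$ passes in order through the values
\[
s_j=\frac{(2j+1)\pi}{4t},\qquad0\le j\le t^{1/8}.
\]
At these values,
\[
{\rm Re}\,k_t(s_j)=\frac{1+(-1)^j\cot s_j}{2t}=\frac{2(-1)^j}{(2j+1)\pi}+O(1/t).
\]
By \eqref{eq:local}, the variation of $\bar I$ on the interval is at least
\[
c\sum_{1\le j\le t^{1/8}}\frac1j-O^*(t^{-1/8})\ge c\log t .
\]
Summing over the $(n-1)^2$ crossings completes the proof.
\end{proof}

\section{Conclusion}
The power series of the quantum PageRank at a fixed time converges on the whole disc in which the relative change of the Google matrix is at most one. This radius is optimal, and the bound on the $n$-th coefficient is optimal up to a factor $O(n^3)$ at all times. The projection used in \cite{Honda} reduces the radius by a factor of order $\gamma$, and this loss can occur. For the average over $t$ steps, the largest possible total variation has order $N^2\log^2t$ when $N\ge N_0$ and $t\ge N^{C_0}$.

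We have not determined this order for shorter times. The extremal families in Theorem~\ref{thm:low} use weighted links and depend on $t$, so a smaller bound may hold when only the damping factor of an unweighted network is varied.

\end{document}
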